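# Accuracy of Linear Response Covariances and Influence Scores: A General Inequality and Dirichlet Process Mixtures

Claude

*Autonomous unpublished manuscript*

## Abstract

Linear response variational Bayes (LRVB) obtains covariances and influence scores by differentiating a mean-field fit. Its usual justification is that mean-field means are accurate, but an accurate function need not have an accurate derivative. We prove a finite-sample inequality that closes one side of this gap for smooth models with continuous data, under a growth condition. At a global optimum, and on average over the data, an error in means bounds the amount by which LRVB overestimates the covariance of the data gradient of the log density. No convexity, identifiability or eigenvalue bound is needed. An example shows that accurate means do not prevent underestimation.

We then treat Dirichlet process mixtures of Gaussians with known covariance and means in a cube, in any fixed dimension $P$. For prior-almost every true mixing distribution and every smooth linear functional, the LRVB variance and influence scores agree asymptotically with those of the exact posterior. The resulting intervals have correct coverage and efficient length, while the uncorrected variance is too small for every non-affine integrand. These results concern the global mean-field optimum, with truncation level between $(\log N)^P$ and $N^{1/5}$ and a ridge $N^{-\gamma}$ for any fixed $\gamma>0$.

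## 1 Introduction

Nonparametric mixtures let the complexity of a model grow with the data, and their posteriors are expensive to compute. *Mean field variational Bayes* (MFVB) fits them quickly [1], but it reports variances that are too small when components overlap [21]. Giordano and Broderick [7] proposed a repair called *linear response variational Bayes* (LRVB). They differentiate the MFVB means with respect to a tilt of the posterior to estimate covariances, and with respect to the data to obtain *influence scores*. They proved exactness for normal posteriors, found close agreement with Gibbs sampling for finite mixtures, and left Bayesian nonparametric models as a problem for future work.

The derivation in [7] assumes that the MFVB means are approximately right and then differentiates this approximation. Later versions of the method keep that hypothesis [8, 9]. In a regular model of fixed dimension the step is harmless, because the normalized Hessian of the objective tends to a nonsingular information matrix; see [11, 13, 21, 22] for this regime.

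That argument is unavailable for a nonparametric mixture. The objective is not concave, the number of components grows, and there is no evident lower bound on the matrix that LRVB inverts. Related work assumes a nonsingular Hessian [10], assumes strong log-concavity [18], fixes the number of components [16], or replaces the derivative with a finite difference whose step is at least of the order of a standard error [15]. We know of no earlier proof that LRVB matches the exact posterior in a nonparametric mixture.

Our approach is to use influence scores to control covariances. The maximized objective is a supremum of smooth functions of the data, so its kinks all have the same sign. Integration by parts over the data therefore bounds the inverse Hessian by a quantity that involves only variational means (Section 3). This idea extends one of Hansen and Sokol [12], who used convexity to compare two notions of degrees of freedom for least squares projections under Gaussian noise; see also [14, 19].

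In Section 4 we apply the inequality to Dirichlet process mixtures of Gaussians with known covariance and bounded means. Under the conditions stated there, we prove three things about smooth linear functionals:

- LRVB recovers the exact posterior covariance.
- LRVB recovers the exact posterior's influence scores.
- Uncorrected MFVB underestimates the variance unless the integrand is affine.

The comparison requires a Bernstein–von Mises theorem for the exact posterior. For that part we follow the known strategy of moving the prior along a least favorable direction [3, 5], in its Stein's method form [17]. All proofs are in the supplementary material.

## 2 Linear response at a variational optimum

Let $x\in\mathbb R^M$ collect the data. In a conditionally conjugate model, MFVB maximizes the evidence lower bound $\mathcal E(m,x)$ over the mean parameters $m$ of a factorized distribution $q_m$. These range over an open set $\mathcal M\subset\mathbb R^D$. Let $\hat m(x)$ be a global maximizer, and at $(\hat m(x),x)$ define

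$$
Q:=-\frac{\partial^2\mathcal E}{\partial m\,\partial m^T}=V^{-1}-H,
\qquad
B:=\frac{\partial^2\mathcal E}{\partial m\,\partial x^T}. \tag{1}
$$

Here $V$ is the variational covariance of the sufficient statistics and $H$ is the interaction matrix of [7]. Nuisance variables $z$ may be maximized out first, leaving parameters $\alpha$. In that case $H$ stands for $H_\alpha+H_{\alpha z}(I-V_zH_z)^{-1}V_zH_{z\alpha}$.

The LRVB covariance is $(I-VH)^{-1}V=Q^{-1}$. By the implicit function theorem, the influence scores $d\hat m/dx^T$ are $Q^{-1}B$. Optimality gives $Q\succeq0$ but not invertibility, so we allow a ridge $\varepsilon\ge 0$:

$$
\hat\Sigma:=\big((1+\varepsilon)I-VH\big)^{-1}V=Q_+^{-1},
\qquad Q_+:=Q+\varepsilon V^{-1}. \tag{2}
$$

We write $\|v\|_+^2:=v^TQ_+v$. The symbols $\mathbb E_p$ and $\mathbb E_q$ denote expectations under the exact and variational posteriors. A plain $\mathbb E$ averages over the data.

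## 3 Bounding linear response by means

Let the data have any positive density $\rho$, which need not come from the model. Let $W(x)$ be a positive semidefinite $M\times M$ matrix. Assume that $\rho W$ is $C^1$, and that it and its first derivatives decay faster than every power of $|x|$. Define

$$
\mathcal L\Phi:=\rho^{-1}\operatorname{div}_x(\rho W\nabla_x\Phi). \tag{3}
$$

When $\mathcal L$ acts on $\mathcal E$, we hold $m$ fixed and afterwards set $m=\hat m(x)$.

**Theorem 3.1.** *Let $\mathcal E$ be any $C^2$ function on $\mathcal M\times\mathbb R^M$ with a measurable global maximizer $\hat m(x)$. Suppose that $|\nabla_x\mathcal E|+|\nabla_x^2\mathcal E|$ is bounded by a polynomial in $|x|$, uniformly in $m$. Let $\hat\Sigma=Q_+^{-1}$ for any measurable positive definite $Q_+\succeq Q$. Then*

$$
\mathbb E\operatorname{tr}\big(WB^T\hat\Sigma B\big)\le-\mathbb E[\mathcal L\mathcal E]. \tag{4}
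$$

The right side of (4) contains no inverse matrix and no derivative of $\hat m$.

To interpret it, let $\ell=\log p(\theta,x)$ and let $\mathcal E$ be $\mathbb E_{q_m}\ell$ plus the entropy of $q_m$. Then $B^T\hat\Sigma B$ is the LRVB covariance of $\nabla_x\ell$, which we write as $\operatorname{Cov}_{LR}(\nabla_x\ell)$. The exact posterior satisfies the analogue of (4) with equality, and subtracting gives the following.

**Corollary 3.2.** *In this setting, suppose also that $\ell$ is $C^2$ in $x$ and obeys the same growth bound uniformly in $\theta$. Then*

$$
\mathbb E\operatorname{tr}W\big\{\operatorname{Cov}_{LR}(\nabla_x\ell)-\operatorname{Cov}_p(\nabla_x\ell)\big\}
\le\mathbb E\big[\mathbb E_p\mathcal L\ell-\mathbb E_q\mathcal L\ell\big]. \tag{5}
$$

For example, let the likelihood be $\mathcal N(\mu,I)$, where $\mu$ is any bounded function of the parameters. Let $\rho=\mathcal N(\mu_0,I)$ and $W=ee^T$ for a unit vector $e$. Then (5) and Cauchy–Schwarz give, in every dimension,

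$$
\mathbb E\operatorname{Var}_{LR}(e^T\mu)\le\mathbb E\operatorname{Var}_p(e^T\mu)+\big\{\mathbb E(\mathbb E_qe^T\mu-\mathbb E_pe^T\mu)^2\big\}^{1/2}.
$$

Theorem 3.1 also lets us verify a guess for the response. Suppose that the data move along a vector field $X(x)$, and that we expect the optimum to move along $v(x)$. Expanding the square below and applying (4) gives the next bound.

**Corollary 3.3.** *Take $W=XX^T$ in Theorem 3.1. For any measurable $v$ with $\mathbb E\|v\|_+^2<\infty$,*

$$
\mathbb E\|\hat\Sigma BX-v\|_+^2\le\mathbb E\big[\|v\|_+^2-2v^TBX-\mathcal L\mathcal E\big]. \tag{6}
$$

### 3.1 Accurate means do not prevent underestimation

Let $x\mid\theta\sim\mathcal N(\theta,1)$ and $\theta\mid z\sim\mathcal N(z,\tau^2)$, with a flat prior on $z\in\delta\mathbb Z$. Factorize over $\theta$ and $z$. Up to a constant,

$$
\mathcal E(m,x)=-\tfrac12(x-m)^2+\log\sum_{z\in\delta\mathbb Z}e^{-(m-z)^2/2\tau^2}.
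$$

The second term is periodic, so $|\hat m-x|\le\delta/2$. As $\tau\to0$, the optimum lies within $O(\tau)$ of the lattice and $Q\sim\tau^{-2}$. If we then let $\delta\to0$, the exact posterior mean of $\theta-x$ tends to $0$ and its variance tends to $1$, uniformly in $x$.

A tilt by $t\theta$ only shifts $x$. The MFVB mean is therefore asymptotically exact for all data and all such tilts, yet the LRVB variance tends to $0$. The optimum responds by jumping, and a derivative does not see jumps. A positive result must show that jumps carry a negligible part of the response, and (6) is our tool for doing so.

## 4 Dirichlet process mixtures

### 4.1 Model

Let $\phi$ be the standard normal density on $\mathbb R^P$, and let $\Omega$ be a compact cube. Fix $a>0$ and a distribution $\bar G$ with a positive, continuous, log-concave density on $\Omega$, such as a uniform or truncated normal. The model is

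$$
G\sim\mathrm{DP}(a\bar G),\qquad
x_1,\dots,x_N\mid G\overset{iid}\sim f_G:=\int\phi(\cdot-\mu)\,G(d\mu). \tag{7}
$$

Write $G=\sum_k\pi_k\delta_{\mu_k}$, where $\pi_k=\nu_k\prod_{j<k}(1-\nu_j)$, $\nu_k\sim\mathrm{Beta}(1,a)$ and $\mu_k\sim\bar G$. We use the approximation of Blei and Jordan [1]. It sets $\nu_K=1$ and factorizes over the $\nu_k$, the $\mu_k$ and the labels $z_n$. The exact posterior is not truncated.

Let $\alpha$ collect $(\log\nu_k,\log(1-\nu_k))_{k<K}$ and $(\mu_k,|\mu_k|^2)_{k\le K}$, and let $m=\mathbb E_q\alpha$. Define vectors $c_k(y)$ by

$$
c_k(y)^T\alpha=\log\pi_k+\mu_k^Ty-|\mu_k|^2/2 .
$$

Maximizing out the labels gives

$$
\mathcal E(m,x)=\sum_{n=1}^N\log\Big\{\phi(x_n)\sum_{k=1}^Ke^{c_k(x_n)^Tm}\Big\}-\mathrm{KL}(q_m\,\|\,\text{prior}). \tag{8}
$$

A global maximizer exists. Indeed, maximizing out $q(\alpha)$ instead leaves a continuous function of the label probabilities, which range over a compact set. Let $\hat m$ be any measurable choice of maximizer.

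The expression in braces in (8) equals $\sum_kw_k\phi(x_n-\mathbb E_q\mu_k)$, where

$$
w_k=\exp\big(\mathbb E_q\log\pi_k-\tfrac12\operatorname{tr}\operatorname{Cov}_q\mu_k\big).
$$

Let $G_m$ be the probability measure with atoms $\mathbb E_q\mu_k$ and weights proportional to $w_k$. Then $\hat G:=G_{\hat m}$ is the mixture whose Bayes rule produces the fitted label probabilities.

We study the functionals

$$
\psi(G)=\int hf_G=\int g\,dG,\qquad g:=h*\phi .
$$

The map $m\mapsto\psi(G_m)$ extends $\psi$ from values of $\alpha$ to mean parameters, and we apply the delta method to this extension. Let $u$ be its gradient at $\hat m$. The point estimate and the three variances that we compare are

$$
\hat\psi=\psi(\hat G),\qquad
V_\psi=u^TVu,\qquad
\hat\Sigma_\psi=u^T\hat\Sigma u,\qquad
\Sigma_\psi=\operatorname{Var}_p\psi(G).
$$

We make the following assumptions.

**(A1)** The data are iid from $f_0=f_{G_0}$, with $G_0$ supported in $\Omega$. There are a cube $\Omega_0\subset\Omega$ and constants $\kappa,\delta_0>0$ such that

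$$
G_0\{\mu:|\mu-\mu'|\le\delta\}\ge\exp(-\delta^{-\kappa})\qquad\text{for all }\mu'\in\Omega_0,\ 0<\delta<\delta_0 .
$$

**(A2)** The function $h$ is $C^\infty$, and each of its derivatives has at most polynomial growth.

**(A3)** The truncation level satisfies $(\log N)^P\le K\le N^{1/5}$. The ridge is $\varepsilon=N^{-\gamma}$ for a fixed $\gamma>0$, which may be arbitrarily large.

Assumption (A1) holds if $G_0$ has a density bounded below on some ball. It also holds for almost every draw from the prior (Lemma B.1). Assumption (A2) covers every moment of $G$ and every value of its characteristic function.

### 4.2 Covariances

Let $\mathbb P_N$ be the empirical distribution and put $\sigma^2=\operatorname{Var}_{f_0}h$. We write $Y_N\doteq Y_N'$ if $Y_N-Y_N'=O_P((\log N)^{-j})$ for every $j$.

**Theorem 4.1.** *Under (A1)–(A3),*

$$
\sqrt N\,\hat\psi\;\doteq\;\sqrt N\,\mathbb P_Nh\;\doteq\;\sqrt N\,\mathbb E_p\psi,
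\qquad
N\hat\Sigma_\psi\;\doteq\;\sigma^2\;\doteq\;N\Sigma_\psi .
$$

*If $h$ is not constant, the total variation distance between the exact posterior of $\psi$ and $\mathcal N(\hat\psi,\hat\Sigma_\psi)$ tends to zero in probability. Central intervals from this normal law have their nominal coverage for $\psi(G_0)$ in the limit.*

By polarization, LRVB also recovers the posterior covariance matrix of any finite collection of such functionals. The limit $\sigma^2$ is the semiparametric information bound, because Lemma B.5 shows that the centered version of $h$ is a limit of scores of submodels.

The correction is needed, as the next result shows.

**Proposition 4.2.** *Under (A1)–(A3),*

$$
NV_\psi\le\operatorname{Var}_{G_0}g+\int|\nabla g|^2dG_0+o_P(1).
$$

*The constant on the right is strictly less than $\sigma^2$ unless $h$ is affine.*

Consider the second moment of $G$ when $P=1$. The constant in Proposition 4.2 is $\operatorname{Var}_{G_0}(\mu^2)+4\int\mu^2dG_0$, and $\sigma^2$ exceeds it by $2$. When $G_0$ is concentrated near zero, MFVB therefore reports an arbitrarily small fraction of the variance.

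### 4.3 Influence scores

The exact influence score of $x_n$ is $I_n:=\nabla_{x_n}\mathbb E_p\psi$. Its linear response estimate $\hat I_n$ is the $n$th block of $B^T\hat\Sigma u$.

**Theorem 4.3.** *Under (A1)–(A3),*

$$
\frac1N\sum_{n=1}^N|N\hat I_n-\nabla h(x_n)|^2\doteq0,
\qquad
\frac1N\sum_{n=1}^N|NI_n-\nabla h(x_n)|^2\doteq0 .
$$

*If $h$ is not constant, it follows that $\sum_n|\hat I_n-I_n|^2\big/\sum_n|I_n|^2\to0$ in probability.*

The experiments in [7] compare LRVB influence scores with refitted MFVB optima. Theorem 4.3 compares them with the exact posterior.

The two theorems share one proof. We construct a flow of the data whose score is $h$ minus its mean, and a reweighting of the fitted components that imitates this flow. Corollary 3.3 shows that this reweighting is close to the actual response to the flow. A second use of Theorem 3.1, with $W=I$, bounds the effective degrees of freedom $\operatorname{tr}B^T\hat\Sigma B$ by a power of $\log N$. That bound takes the place of an eigenvalue condition. It lets us replace the flow of the data with a tilt by $\psi$.

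## 5 Conclusion

At a global optimum, accurate means limit how far linear response can overestimate a covariance on average. Underestimation is a real possibility, but one well-chosen direction of response is enough to exclude it. Together these facts show that LRVB gives asymptotically correct covariances and influence scores for smooth linear functionals of the mixtures (7), with no assumption on the Hessian.

The mixture results do not cover local optima, unknown component covariances, finitely supported $G_0$, or irregular functionals such as a density value. The inequality of Section 3 is not tied to mixtures, and it may be useful for other latent variable models.

## References

[1] D. Blei and M. Jordan. Variational inference for Dirichlet process mixtures. *Bayesian Analysis* 1, 2006.

[2] H. Brascamp and E. Lieb. On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems. *J. Funct. Anal.* 22, 1976.

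[3] I. Castillo and J. Rousseau. A Bernstein–von Mises theorem for smooth functionals in semiparametric models. *Ann. Statist.* 43, 2015.

[4] L. Chen, L. Goldstein and Q.-M. Shao. *Normal Approximation by Stein's Method*. Springer, 2011.

[5] S. Franssen, J. Nguyen and A. van der Vaart. The Bernstein–von Mises theorem for semiparametric mixtures. arXiv:2412.00219.

[6] S. Ghosal and A. van der Vaart. Entropies and rates of convergence for maximum likelihood and Bayes estimation for mixtures of normal densities. *Ann. Statist.* 29, 2001.

[7] R. Giordano and T. Broderick. Covariance matrices and influence scores for mean field variational Bayes. arXiv:1502.07685.

[8] R. Giordano, T. Broderick and M. Jordan. Linear response methods for accurate covariance estimates from mean field variational Bayes. arXiv:1506.04088.

[9] R. Giordano, T. Broderick and M. Jordan. Covariances, robustness, and variational Bayes. *JMLR* 19, 2018.

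[10] R. Giordano, R. Liu, M. Jordan and T. Broderick. Evaluating sensitivity to the stick-breaking prior in Bayesian nonparametrics. arXiv:2107.03584.

[11] W. Han and Y. Yang. Statistical inference in mean-field variational Bayes. Preprint, 2019.

[12] N. R. Hansen and A. Sokol. Degrees of freedom for nonlinear least squares estimation. Preprint, 2014.

[13] X.-L. Meng and D. Rubin. Using EM to obtain asymptotic variance-covariance matrices: the SEM algorithm. *JASA* 86, 1991.

[14] F. R. Mikkelsen and N. R. Hansen. Degrees of freedom for piecewise Lipschitz estimators. arXiv:1601.03524.

[15] S. Murphy and A. van der Vaart. Observed information in semi-parametric models. *Bernoulli* 5, 1999.

[16] T. M. Pham, D. Le and N. Ho. Weak limits and phase transitions in variational inference for mixture models. arXiv:2612.16309.

[17] P. Rosa. Semiparametric Bernstein–von Mises theorems from Stein's method. arXiv:2609.37939.

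[18] S. Sheng, B. Wu, A. González-Sanz and M. Nutz. Stability of mean-field variational inference. arXiv:2506.07856.

[19] R. J. Tibshirani. Degrees of freedom and model search. *Statistica Sinica* 25, 2015.

[20] N. Tsilevich, A. Vershik and M. Yor. An infinite-dimensional analogue of the Lebesgue measure and distinguished properties of the gamma process. *J. Funct. Anal.* 185, 2001.

[21] B. Wang and D. M. Titterington. Inadequacy of interval estimates corresponding to variational Bayesian approximations. *AISTATS*, 2005.

[22] T. Westling and T. McCormick. Beyond prediction: a framework for inference with variational approximations in mixture models. *JCGS* 28, 2019.

[23] F. Zhang and C. Gao. Convergence rates of variational posterior distributions. *Ann. Statist.* 48, 2020.

---

# Supplementary Material

## A Derivations for Section 3

**Proof of Theorem 3.1.** Let $F(x)=\max_m\mathcal E(m,x)$. The growth bound makes $F$ locally Lipschitz. The function $F-\mathcal E(\hat m(x),\cdot)$ has a minimum at $x$. Hence $\nabla F(x)=\nabla_x\mathcal E(\hat m(x),x)$ wherever $F$ is differentiable, which is almost everywhere.

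Fix $e\in\mathbb R^M$. For any $v$ and small $\tau$ we have $F(x\pm\tau e)\ge\mathcal E(\hat m\pm\tau v,x\pm\tau e)$. Taking $v=\hat\Sigma Be$ and using $Q\preceq Q_+$ gives

$$
\liminf_{\tau\to0}\frac{F(x+\tau e)+F(x-\tau e)-2F(x)}{\tau^2}
\ge e^T\nabla_x^2\mathcal E\,e+2v^TBe-v^TQv\ge e^TAe,
$$

where $A:=\nabla_x^2\mathcal E+B^T\hat\Sigma B$. Taking $v=0$ shows that the difference quotients are bounded below, locally uniformly. By Fatou's lemma, every nonnegative $\chi\in C_c^\infty$ satisfies

$$
\int\chi\,e^TAe\le\int F\,\partial_e^2\chi .
$$

Thus $A$ is locally integrable, and $A*\varphi\preceq\nabla^2(F*\varphi)$ for every nonnegative mollifier $\varphi$. Take the trace against $\chi\rho W$, integrate by parts once, and let the mollifier shrink to a point. This gives

$$
\int\chi\rho\operatorname{tr}(WA)\le-\int\nabla F^T\operatorname{div}(\chi\rho W).
$$

Now let $\chi\uparrow1$, with $|\nabla\chi|\le1$ and $\chi=1$ on growing balls. Monotone convergence applies to the term containing $B^T\hat\Sigma B$, and dominated convergence applies to the others. Moving $\operatorname{tr}(W\nabla_x^2\mathcal E)$ to the right side gives (4). ∎

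**Proof of Corollary 3.2.** The entropy does not depend on $x$, so $\mathcal L\mathcal E=\mathbb E_q\mathcal L\ell$. Differentiating the marginal likelihood $p(x)$ under the integral gives

$$
\mathcal L\log p(x)=\mathbb E_p\mathcal L\ell+\operatorname{tr}W\operatorname{Cov}_p(\nabla_x\ell).
$$

The left side has mean zero under $\rho$ by the divergence theorem. Subtract the resulting identity from (4). ∎

## B Gaussian mixture details

**Lemma B.1.** *Almost every draw $G_0\sim\mathrm{DP}(a\bar G)$ satisfies (A1).*

*Proof.* For $j\ge1$, split $\Omega$ into $2^{jP}$ equal cubes. Each has mass $Z\sim\mathrm{Beta}(a',a-a')$ with $a'\ge c2^{-jP}$, and

$$
\mathbb EZ^{-a'/2}=\frac{\Gamma(a'/2)\Gamma(a)}{\Gamma(a')\Gamma(a-a'/2)}\le C .
$$

So $Z\le\exp(-2^{j(P+1)})$ has probability at most $C\exp(-c2^j)$. A union bound and the Borel–Cantelli lemma give (A1) with $\kappa=P+2$. ∎

### B.1 Notation

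From here on (A1)–(A3) hold and $N$ is large. Constants $C,c>0$ may depend on the model, $G_0$, $h$ and $\gamma$. Put

$$
L=\log N,\qquad R=\sqrt L\log L,\qquad R_0=\sqrt L/\log L,\qquad J=\lceil L/\sqrt{\log L}\rceil .
$$

Let $\mathcal C=[-R,R]^P$ and $\mathcal C_0=[-R_0,R_0]^P$. We write $L^{-\infty}$ and $N^{-\infty}$ for quantities smaller than every negative power of $L$ and of $N$. These bounds, and those written $N^{o(1)}$, are deterministic and uniform over the functions and measures concerned.

Let $\mathbb P_0$ denote expectation under $f_0$, and put $\bar h=h-\mathbb P_0h$. The norms $\|\cdot\|_0$ and $\|\cdot\|_N$ are those of $L^2(\mathbb P_0)$ and $L^2(\mathbb P_N)$. The norm $\|\cdot\|_\infty$ is the supremum **over $\mathcal C$ only**. All the data lie in $\mathcal C$ with probability $1-N^{-\infty}$.

For a probability measure $G$ on $\Omega$, define

$$
M_G(z)=\int e^{\mu^Tz-|\mu|^2/2}G(d\mu),\qquad \lambda_G=\log(f_G/f_0),
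$$

so that $f_G=\phi M_G$. Write $M_0=M_{G_0}$. For real $y$ we have $|\log M_G(y)|\le C(1+|y|)$. Hence $M_G$ and $1/M_G$ are $N^{o(1)}$ on $\mathcal C$. Likewise $1/\phi$ is $N^{o(1)}$ on $\mathcal C_0$. Since $\Omega$ is bounded,

$$
\tfrac12M_G(y)\le\operatorname{Re}M_G(y+iy')\le|M_G(y+iy')|\le M_G(y)\qquad\text{for }|y'|\le c. \tag{9}
$$

Call $F$ *tame* if it is real on $\mathbb R^P$, holomorphic in a strip $|\operatorname{Im}z|<c$, and bounded there by $N^Ce^{C|z|}$. Products and derivatives of tame functions are tame, with new constants. By (9), $\lambda_G$ and $f_G/f_0$ are tame.

If $F$ is tame and $\chi$ has polynomial growth, the integral of $|\chi F|f_G$ outside $\mathcal C$ is $N^{-\infty}$. We use this fact without further comment.

### B.2 Two approximation lemmas

**Lemma B.2.** *Fix the constants in the definition of tameness and a function $\chi$ of polynomial growth.*

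*(a) Every tame $F$ satisfies $\|\nabla F\|_0\le L^C\|F\|_0+N^{-\infty}$.*

*(b) With probability $1-N^{-\infty}$, every tame $F$ satisfies*

$$
|(\mathbb P_N-\mathbb P_0)(\chi F)|\le L^C\big(N^{-1/2}\|F\|_0+N^{-1}\|F\|_\infty\big)+N^{-\infty}.
$$

*Proof.* Split $\mathcal C$ into at most $L^C$ cubical cells of side between $1/L$ and $2/L$. The density $f_0$ varies by a bounded factor on each cell, because $|\nabla\log f_0|\le CR$ on $\mathcal C$. Let $p_i$ be the probability of cell $i$, and let $\omega_i$ be the Lebesgue root mean square of $F$ on it. Then $\omega_i\le\|F\|_\infty$ and $\sum_ip_i\omega_i^2\le C\|F\|_0^2$.

On each cell, replace $F$ by its Taylor polynomial of degree $\lceil L\rceil$ at the center. By Cauchy's estimate, this changes $F$ and $\nabla F$ by at most $N^C(C/L)^{L-1}=N^{-\infty}$.

Expand the polynomial in tensor Legendre polynomials $\Lambda$, orthonormal for the uniform law on the cell. There are at most $L^C$ of them, and $|\Lambda|+|\nabla\Lambda|\le L^C$ on the cell. Each coefficient is at most $\omega_i+N^{-\infty}$. Thus $|\nabla F|\le L^C\omega_i+N^{-\infty}$ on cell $i$, which proves (a).

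By Bernstein's inequality, with probability at least $1-L^Ce^{-L^2}$,

$$
|(\mathbb P_N-\mathbb P_0)(\chi\Lambda1_{\text{cell }i})|\le L^C\big(\sqrt{p_i/N}+1/N\big)
$$

for all $i$ and $\Lambda$. Multiply by the coefficients, sum, and apply Cauchy–Schwarz over the cells to obtain (b). ∎

Suppose that $U$ is entire and $|U(z)|\le Ae^{C|z|}$. Cauchy's estimate along the complex line through $z$ bounds its homogeneous Taylor term of degree $j$:

$$
|U_j(z)|\le A(C'|z|)^j/j!\,. \tag{10}
$$

**Lemma B.3.** *If $U$ is entire and $|U(z)|\le N^Ce^{C|z|}$, then*

$$
\sup_{\max_i|z_i|\le2R}|U(z)|\le N^{o(1)}\Big(\int_{\mathcal C_0}|U|^2\Big)^{1/2}+N^{-\infty}.
$$

*Proof.* By (10), the Taylor polynomial of degree $J$ approximates $U$ on this polydisc to within $N^C(CR/J)^J=N^{-\infty}$. Expand that polynomial in tensor Legendre polynomials on $\mathcal C_0$. The standard Legendre polynomial of degree $j$ is bounded at $w\in\mathbb C$ by $(2|w|+1)^j$. Passing from $\mathcal C_0$ to the polydisc therefore costs a factor $L^C(4R/R_0+1)^J=N^{o(1)}$. ∎

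### B.3 Localization

Define

$$
\mathcal G_N=\Big\{G:\int\big(\sqrt{f_G}-\sqrt{f_0}\big)^2\le L^{P+3}/N\Big\}.
$$

The next proof uses the standard arguments of moment matching [6] and prior mass [23].

**Lemma B.4.** *With probability $1-N^{-\infty}$, we have $\hat G\in\mathcal G_N$, and the exact posterior gives $\mathcal G_N$ mass $1-N^{-\infty}$.*

*Proof.* For $y\in\mathcal C$, the function $\mu\mapsto e^{\mu^Ty-\mu^T\mu/2}$ is bounded by $N$ on the polydisc of radius $L^{1/4}$. Its Taylor coefficients are thus at most $N$, and its remainder after degree $J$ is $N^{-\infty}$ on $\Omega$. So if the moments of $G$ and $G'$ up to degree $J$ differ by at most $e^{-L^2}$, then $\|\lambda_G-\lambda_{G'}\|_\infty=N^{-\infty}$.

There are at most $(J+1)^P<L^P$ such moments, each bounded by $C^J$. The complement of $\mathcal G_N$ therefore contains a net for itself, in this sense, of size at most $\exp(2L^{P+2})$. Each net point satisfies

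$$
\mathbb E\exp\Big\{\tfrac12\sum_n\lambda_G(x_n)\Big\}\le\exp(-L^{P+3}/2).
$$

Markov's inequality and a union bound give, with probability $1-N^{-\infty}$,

$$
\sup_{G\notin\mathcal G_N}\sum_n\lambda_G(x_n)\le-L^{P+3}/3. \tag{11}
$$

By Carathéodory's theorem, some $G^\circ=\sum_{k\le K_0}\pi_k^\circ\delta_{\mu_k^\circ}$ on $\Omega$, with $K_0\le(J+1)^P<K$, matches these moments of $G_0$. Let $\nu_k^\circ$ be its stick proportions. Consider the event that, for all $k\le K_0$,

$$
|\mu_k-\mu_k^\circ|\le N^{-2},\qquad \nu_k\in(1-N^{-2})\nu_k^\circ+[0,N^{-2}].
$$

It has prior probability at least $\exp(-CL^{P+1})$. On this event, $\pi_k\phi(y-\mu_k)\ge e^{-1/N}\pi_k^\circ\phi(y-\mu_k^\circ)$ for $y\in\mathcal C$ and $k\le K_0$.

The truncated prior conditioned on this event is a product measure, so it is a candidate for MFVB. Hence the log marginal likelihood and $\mathcal E(\hat m,x)$ are both at least $\sum_n\log f_0(x_n)-CL^{P+1}$.

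Jensen's inequality gives $\sum_kw_k\le1$, so $\mathcal E(\hat m,x)\le\sum_n\log f_{\hat G}(x_n)$. Both claims now follow from (11). ∎

Let $G\in\mathcal G_N$. On $\mathcal C_0$ we have $|M_G-M_0|\le N^{o(1)}|\sqrt{f_G}-\sqrt{f_0}|$. Lemma B.3 and Cauchy's estimate with radius $R$ give

$$
\|\partial^\beta(M_G-M_0)\|_\infty\le N^{-1/2+o(1)}\qquad\text{for all }|\beta|\le R. \tag{12}
$$

Let $F$ be $f_G/f_0-1$, or any derivative of $\lambda_G$ of order $0$, $1$ or $2$. Then

$$
\|F\|_\infty\le N^{-1/2+o(1)},\qquad\|F\|_0\le L^CN^{-1/2}. \tag{13}
$$

The first bound follows from (12). It implies that $|\lambda_G|$ and $|f_G/f_0-1|$ are at most $3|\sqrt{f_G/f_0}-1|$ on $\mathcal C$. This gives the second bound for those two functions, and Lemma B.2(a) extends it to derivatives.

### B.4 Moving the mixture and moving the data

For a polynomial $b$, let $t_G(y)$ be the conditional mean of $b(\mu)$ given $y$ under the mixture $G$:

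$$
t_G=\frac{b(\partial)M_G}{M_G},\qquad t_0:=t_{G_0}.
$$

The path $G_s\propto e^{sb}G$ has score $t_G-G(b)$ at $s=0$.

**Lemma B.5.** *There is a nonrandom polynomial $b=b_N$ of degree at most $2L^{1/3}$, whose coefficients have absolute sum $N^{o(1)}$, such that*

$$
\|t_0-h\|_0+\|\nabla t_0-\nabla h\|_0=L^{-\infty}.
$$

*Proof.* We may take $\kappa$ to be an integer. Set

$$
l=\lfloor L^{1/(9\kappa+24)}\rfloor,\qquad j=\lfloor\sqrt l\rfloor,\qquad d=l^{3\kappa+8},\qquad\delta=l^{-3},\qquad\tilde G=e^{-|\mu|^2/2}G_0 .
$$

*Step 1: replace $h$ by a polynomial.* Let $h_j$ be the Hermite expansion of $h$ in $L^2(\mathcal N(0,2I))$, truncated at degree $j$. All derivatives of $h$ lie in this space, so the Hermite coefficients decay faster than every power. Also $f_0$ is at most a constant times the $\mathcal N(0,2I)$ density. Hence

$$
\|h-h_j\|_0+\|\nabla h-\nabla h_j\|_0=L^{-\infty}.
$$

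The monomial coefficients of $h_j$ have absolute sum at most $C^j$, since this is true of each normalized Hermite polynomial of degree at most $j$.

*Step 2: match moments.* Give the polynomials of degree at most $l$ the supremum norm on $\Omega_0$, and let $p$ have norm one. The Legendre expansion used in Lemma B.3 shows that $|p|\le C^l$ on any fixed bounded subset of $\mathbb C^P$. By Cauchy's estimate, the functional

$$
\Theta(p)=\int h_j(\partial)p\,d\tilde G
$$

has norm at most $C^jj!\,C^l$, which is at most $C^l$ after enlarging $C$. The classical inequalities of Chebyshev and Markov for polynomials, applied in each variable, give $|\nabla p|\le Cl^2$ within distance $l^{-2}$ of $\Omega_0$.

Put $D_0=2\operatorname{diam}\Omega$. For $\mu'\in\Omega_0$, let $b_{\mu'}(\mu)$ be $(1-|\mu-\mu'|^2/D_0^2)^d$ divided by its $\tilde G$-integral. By (A1), that integral is at least $c(1-\delta^2/D_0^2)^de^{-\delta^{-\kappa}}$. The probability measure $b_{\mu'}\tilde G$ therefore gives the set $\{|\mu-\mu'|>2\delta\}$ mass at most

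$$
C\exp(\delta^{-\kappa}-3d\delta^2/D_0^2)\le e^{-cl^2}.
$$

Choosing $\mu'$ with $|p(\mu')|=1$, we obtain

$$
\Big|\int p\,b_{\mu'}\,d\tilde G\Big|\ge1-C/l-C^le^{-cl^2}\ge\tfrac12 .
$$

By finite-dimensional duality, the absolutely convex hull of the functionals $b_{\mu'}\tilde G$ contains the dual ball of radius $1/2$. So there is a finite sum $b=\sum_i\omega_ib_{\mu_i'}$, with $\sum_i|\omega_i|\le C^l$, such that $\int pb\,d\tilde G=\Theta(p)$ whenever $\deg p\le l$. Its degree is at most $2d\le2L^{1/3}$, and its coefficients have absolute sum at most $C^d=N^{o(1)}$.

*Step 3: bound the remainder.* The function

$$
U(z)=(t_0-h_j)M_0=\int e^{\mu^Tz}b\,d\tilde G-\int h_j(\partial_\mu)e^{\mu^Tz}d\tilde G
$$

is entire. By Step 2 it has no Taylor terms of degree at most $l$. Both $U$ and $\nabla U$ are bounded by $C^le^{C|z|}$, so (10) gives

$$
|U(y)|+|\nabla U(y)|\le C^l|y|^le^{C|y|}/l!\,.
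$$

Divide by $M_0$ and use Gaussian moments. The result is

$$
\|t_0-h_j\|_0+\|\nabla t_0-\nabla h_j\|_0\le C^l/\sqrt{l!}=L^{-\infty}.\qquad∎
$$

Fix this $b$. Every $t_G$ is tame by (9), and $|t_G|+|\nabla t_G|\le N^{o(1)}$ on $\mathbb R^P$. By (12),

$$
\|t_G-t_0\|_\infty+\|\nabla t_G-\nabla t_0\|_\infty\le N^{-1/2+o(1)}\qquad(G\in\mathcal G_N). \tag{14}
$$

**Lemma B.6.** *There is a $C^1$ vector field $\xi$, independent of $N$, such that $-\operatorname{div}(f_0\xi)=\bar hf_0$. Both $\xi$ and $\nabla\xi$ have polynomial growth.*

*Proof.* Write $\phi_\mu=\phi(\cdot-\mu)$, and let $Z$ be standard normal. The usual solution of the Gaussian Stein equation,

$$
\zeta_\mu(y)=\int_0^1\mathbb E\,\nabla h\big(\mu+s(y-\mu)+\sqrt{1-s^2}\,Z\big)\,ds,
$$

satisfies $-\operatorname{div}(\phi_\mu\zeta_\mu)=(h-g(\mu))\phi_\mu$. Let $\bar\mu$ be the mean of $G_0$, and put $\mu_s=\bar\mu+s(\mu-\bar\mu)$. Define

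$$
f_0\xi=\int\Big\{\phi_\mu\zeta_\mu+(g(\mu)-\mathbb P_0h)(\mu-\bar\mu)\int_0^1\phi_{\mu_s}ds\Big\}G_0(d\mu).
$$

The negative divergence of $(\mu-\bar\mu)\int_0^1\phi_{\mu_s}ds$ is $\phi_\mu-\phi_{\bar\mu}$. Since $\int g\,dG_0=\mathbb P_0h$, the required equation follows.

Convexity of the exponential gives $\phi_{\mu_s}\le C(\phi_\mu+\phi_{\bar\mu})$ and $\phi_{\bar\mu}\le Cf_0$. These imply the growth bounds. ∎

Write $\partial_\xi=\xi^T\nabla$. If $F$ is tame or $F=h$, integration by parts gives

$$
\mathbb P_0\partial_\xi F=\mathbb P_0(\bar hF). \tag{15}
$$

### B.5 The good event

Let $\mathcal A$ be the event on which all of the following hold:

- The data lie in $\mathcal C$.
- The conclusions of Lemma B.4 hold.
- Lemma B.2(b) holds for the finitely many choices of $\chi$ and constants used below.
- $|(\mathbb P_N-\mathbb P_0)(t_0-h)|\le L^{-\infty}N^{-1/2}$.

The last condition follows from Bernstein's inequality for $(t_0-h)1_{\mathcal C}$, which has variance $L^{-\infty}$ and supremum $N^{o(1)}$. Thus $\mathcal A$ has probability $1-N^{-\infty}$.

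Apply Lemma B.2(b) to the expanded squares below, and use (13), (14) and Lemma B.5. On $\mathcal A$, uniformly over $G\in\mathcal G_N$, we find

$$
\|\nabla\lambda_G\|_N\le L^CN^{-1/2},\qquad
\|t_G-h\|_N+\|\nabla t_G-\nabla h\|_N=L^{-\infty}. \tag{16}
$$

Finally, define the average score $S(G)=\mathbb P_Nt_G-G(b)$. Since $G(b)=\int t_Gf_G$, the difference $S(G)-\{\mathbb P_Nh-\psi(G)\}$ equals

$$
(\mathbb P_N-\mathbb P_0)(t_G-t_0)+(\mathbb P_N-\mathbb P_0)(t_0-h)-\mathbb P_0\big[(t_G-h)(f_G/f_0-1)\big].
$$

The first term is $N^{-1+o(1)}$ by (14) and Lemma B.2(b). The second is bounded in the definition of $\mathcal A$. For the third, use Cauchy–Schwarz with (13), (14) and Lemma B.5. On $\mathcal A$ we obtain

$$
S(G)=\mathbb P_Nh-\psi(G)+L^{-\infty}N^{-1/2}\qquad(G\in\mathcal G_N). \tag{17}
$$

## C Linear response for the mixture

This appendix proves the variational statements in Theorems 4.1 and 4.3, and Proposition 4.2.

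Write $\hat G=\sum_k\hat w_k\delta_{\hat\mu_k}$, $\hat t=t_{\hat G}$ and $\hat\lambda=\lambda_{\hat G}$. Let $r_k(y)\propto\hat w_k\phi(y-\hat\mu_k)$ be the fitted label probabilities, and put $N_k=\sum_nr_k(x_n)$. A subscript $\ge j$ denotes a sum over $k\ge j$. For a direction $v$ in mean parameter space, define

$$
s_v(y)=\sum_kr_k(y)\,c_k(y)^Tv .
$$

Differentiating (8) and $\psi(G_m)$ gives

$$
B^Tv=\big(\nabla s_v(x_n)\big)_{n\le N},\qquad u^Tv=\int(h-\hat\psi)\,s_v\,f_{\hat G}, \tag{18}
$$

$$
\|v\|_+^2=(1+\varepsilon)\,v^TV^{-1}v-\sum_{n,k}r_k(x_n)\big(c_k(x_n)^Tv\big)^2+N\|s_v\|_N^2. \tag{19}
$$

### C.1 The weights and the point estimate

At the optimum, $q(\nu_k)=\mathrm{Beta}(1+N_k,a+N_{\ge k+1})$. The factor $q(\mu_k)$ is a log-concave function on $\Omega$ times $e^{-N_k|\mu|^2/2}$. The Brascamp–Lieb inequality [2] therefore gives, for smooth $\varphi$,

$$
\operatorname{Var}_q\varphi(\mu_k)\le\mathbb E_q|\nabla\varphi(\mu_k)|^2/N_k. \tag{20}
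$$

The Beta parameters are bounded below and $\Omega$ is compact, so the diagonal blocks of $V$ are bounded. Since $Q\succeq0$, it follows that

$$
|v|^2\le CN^{\gamma}\|v\|_+^2. \tag{21}
$$

Put $a_k=1$ for $k<K$ and $a_K=1+a$. As a function of the counts, the log normalizer of the stick factors telescopes. Up to a constant it equals

$$
\sum_{k=1}^K\log\Gamma(a_k+N_k)-\log\Gamma(1+a+N_{\ge1})-\sum_{j=2}^K\log(a+N_{\ge j}).
$$

Let $\Upsilon=(\log\Gamma)'$. Differentiating once gives

$$
\mathbb E_q\log\pi_k=\Upsilon(a_k+N_k)-\Upsilon(1+a+N)-\sum_{j=2}^k\frac1{a+N_{\ge j}}. \tag{22}
$$

Differentiating again gives, whenever $\sum_ke_k=0$,

$$
\operatorname{Cov}_q\Big(\log\pi_k,\sum_je_j\log\pi_j\Big)=e_k\Upsilon'(a_k+N_k)+\sum_{j=2}^k\frac{e_{\ge j}}{(a+N_{\ge j})^2}. \tag{23}
$$

We use the bounds $\log(s-1)\le\Upsilon(s)\le\log s$ and $1/s\le\Upsilon'(s)\le1/s+1/s^2$ for $s>1$. Note also that $N_{\ge j}\ge N_k$ when $j\le k$. From (20) and (22),

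$$
\frac{N_k-K-P}{1+a+N}\le\frac{N_k\,e^{-(K+P)/N_k}}{1+a+N}\le w_k\le\frac{a_k+N_k}{a+N}.
$$

After normalizing,

$$
\sum_k\Big|\hat w_k-\frac{N_k}N\Big|\le\frac{CK^2}N,\qquad N\hat w_k\le(1+o(1))(N_k+C). \tag{24}
$$

Hence $S(\hat G)=\sum_k(N_k/N-\hat w_k)\,b(\hat\mu_k)$ has size at most $N^{-3/5+o(1)}$. By (17), on $\mathcal A$,

$$
\hat\psi=\mathbb P_Nh+L^{-\infty}N^{-1/2}. \tag{25}
$$

### C.2 A candidate response

Work on $\mathcal A$. Put $\beta_k=b(\hat\mu_k)-\mathbb P_N\hat t$, so that $\sum_kN_k\beta_k=0$ and $|\beta_k|\le N^{o(1)}$. Define $\eta$ by $\eta^T\alpha=\sum_kN_k\beta_k\log\pi_k$, and let $v^\circ=V\eta$.

Only the stick coordinates of $v^\circ$ are nonzero. So $\tilde\beta_k:=c_k(y)^Tv^\circ$ does not depend on $y$, and it is given by (23) with $e_k=N_k\beta_k$. It follows that

$$
|\tilde\beta_k-\beta_k|\le\frac{N^{o(1)}K}{1+N_k},\qquad
\frac1N\sum_kN_k(\tilde\beta_k-\beta_k)^2\le N^{-2/5+o(1)}. \tag{26}
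$$

We have $s_{v^\circ}=\hat t-\mathbb P_N\hat t+\sum_kr_k(\tilde\beta_k-\beta_k)$ and $|\nabla r_k|\le Cr_k$. Jensen's inequality, (26) and (16) give

$$
\|s_{v^\circ}-\bar h\|_N+\|\nabla s_{v^\circ}-\nabla h\|_N=L^{-\infty}. \tag{27}
$$

Also $\eta^TV\eta=\sum_kN_k\beta_k\tilde\beta_k$. By (19), (26) and (27),

$$
\|v^\circ\|_+^2=(1+\varepsilon)\sum_kN_k\beta_k\tilde\beta_k-\sum_kN_k\tilde\beta_k^2+N\|s_{v^\circ}\|_N^2=N(\sigma^2+L^{-\infty}). \tag{28}
$$

Let $X=(\xi(x_n))_{n\le N}$. Then $v^TBX=N\,\mathbb P_N\partial_\xi s_v$ for every $v$. By (27) and (15),

$$
(v^\circ)^TBX=N(\mathbb P_0\partial_\xi h+L^{-\infty})=N(\sigma^2+L^{-\infty}). \tag{29}
$$

Off $\mathcal A$, set $v^\circ=0$.

### C.3 Two applications of Theorem 3.1

Take $\rho(x)=\prod_nf_0(x_n)$. Subtract $\log\rho$ from $\mathcal E$, which changes none of $\hat m$, $Q$ and $B$. The $x$-derivatives of $\mathcal E$ are now those of $\sum_n\lambda_{G_m}(x_n)$. They are bounded uniformly in $m$, so Theorem 3.1 applies.

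For both choices of $W$ below, $\mathbb E(\mathcal L\mathcal E)^2\le N^C$. The complement of $\mathcal A$ thus contributes $N^{-\infty}$ to $\mathbb E[\mathcal L\mathcal E]$.

**First take $W=I$.** Then

$$
\mathcal L\mathcal E=N\,\mathbb P_N\big(\Delta\hat\lambda+\nabla\log f_0^T\nabla\hat\lambda\big).
$$

For each fixed $G$, the function $\Delta\lambda_G+\nabla\log f_0^T\nabla\lambda_G$ has $\mathbb P_0$-mean zero. Lemma B.2(b) and (13) give $|\mathcal L\mathcal E|\le L^C$ on $\mathcal A$. With $\mathrm{df}:=\operatorname{tr}B^T\hat\Sigma B$, we conclude that

$$
\mathbb E\,\mathrm{df}\le L^C,\qquad N\|\nabla s_v\|_N^2=|B^Tv|^2\le\mathrm{df}\,\|v\|_+^2\quad\text{for all }v. \tag{30}
$$

The last inequality bounds the operator norm of $Q_+^{-1/2}B$ by its Frobenius norm.

**Next take $W=XX^T$.** By Lemma B.6, $\rho^{-1}\operatorname{div}(\rho X)=-N\,\mathbb P_N\bar h$. Hence

$$
-\mathcal L\mathcal E=N^2(\mathbb P_N\bar h)(\mathbb P_N\partial_\xi\hat\lambda)-N\,\mathbb P_N\partial_\xi\partial_\xi\hat\lambda .
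$$

On $\mathcal A$, the last term has size at most $N^{1/2+o(1)}$ by (13). Using Lemma B.2(b), (15), (13) and (25),

$$
\begin{aligned}
\mathbb P_N\partial_\xi\hat\lambda
&=\mathbb P_0(\bar h\hat\lambda)+N^{-1+o(1)}\\
&=\mathbb P_0\big[\bar h\,(f_{\hat G}/f_0-1)\big]+N^{-1+o(1)}\\
&=\mathbb P_N\bar h+L^{-\infty}N^{-1/2}.
\end{aligned}
$$

Since $\mathbb E(\mathbb P_N\bar h)^2=\sigma^2/N$, we obtain $-\mathbb E[\mathcal L\mathcal E]=N(\sigma^2+L^{-\infty})$. Insert this, (28) and (29) into Corollary 3.3. The leading terms cancel, leaving

$$
\mathbb E\|\hat\Sigma BX-v^\circ\|_+^2\le NL^{-\infty}. \tag{31}
$$

### C.4 From the flow to the tilt

We next show that $BX$ can be replaced by $Nu$. Work on $\mathcal A$ and let $|v|=1$. The function $s_v$ is tame, and each coordinate of $M_{\hat G}^2\nabla s_v$ satisfies the hypothesis of Lemma B.3. That lemma gives

$$
\|\nabla s_v\|_\infty\le N^{o(1)}\|\nabla s_v\|_0+N^{-\infty}.
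$$

Lemma B.2(b), applied to $\sum_i(\partial_is_v)^2$, gives

$$
\|\nabla s_v\|_0^2\le\|\nabla s_v\|_N^2+L^CN^{-1/2}\|\nabla s_v\|_\infty^2+N^{-\infty}.
$$

Combining the two and absorbing the small term, we find

$$
\|\nabla s_v\|_\infty\le N^{o(1)}\|\nabla s_v\|_N+N^{-\infty}. \tag{32}
$$

Put $\tilde s=s_v-s_v(0)$, so that $\|\tilde s\|_\infty\le L\|\nabla s_v\|_\infty$. Consider the three quantities

$$
u^Tv=\int(h-\hat\psi)\,\tilde s\,f_{\hat G},\qquad
\mathbb P_0(\bar h\tilde s)=\mathbb P_0\partial_\xi s_v,\qquad
\mathbb P_N\partial_\xi s_v=\frac{v^TBX}N .
$$

By (13), the first two differ by at most $N^{-1/2+o(1)}\|\nabla s_v\|_\infty+N^{-\infty}$. By Lemma B.2(b), so do the last two. Now use (32), homogeneity in $v$, (30) and (21). For every $v$,

$$
|v^T(Nu-BX)|\le N^{1/2+o(1)}\|\nabla s_v\|_N+N^{-\infty}|v|\le N^{o(1)}\big(1+\sqrt{\mathrm{df}}\big)\|v\|_+ .
$$

By duality, $\|\hat\Sigma(Nu-BX)\|_+\le N^{o(1)}(1+\sqrt{\mathrm{df}})$. Put $\hat v=N\hat\Sigma u$. Then (30) and (31) give

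$$
\mathbb E\big[\|\hat v-v^\circ\|_+^2\,1_{\mathcal A}\big]\le NL^{-\infty}. \tag{33}
$$

**Covariance.** We have $N\hat\Sigma_\psi=\|\hat v\|_+^2/N$. Equations (33) and (28) show that $N\hat\Sigma_\psi\doteq\sigma^2$. Together with (25) and the central limit theorem, this also proves the coverage statement.

**Influence scores.** We have $N\hat I_n=\nabla s_{\hat v}(x_n)$. By (30) and (33),

$$
\|\nabla s_{\hat v}-\nabla s_{v^\circ}\|_N^2\le\mathrm{df}\,\|\hat v-v^\circ\|_+^2/N\doteq0 .
$$

With (27), this proves the first statement of Theorem 4.3.

### C.5 Proof of Proposition 4.2

Put $g_k=g(\hat\mu_k)-\hat\psi$. Differentiating $\psi(G_m)$ shows that, up to a constant,

$$
u^T\alpha=\sum_k\hat w_kg_k\log\pi_k+\sum_k\hat w_k\Big\{\nabla g(\hat\mu_k)^T\mu_k-\tfrac12g_k|\mu_k-\hat\mu_k|^2\Big\}.
$$

For the first sum, apply (23) with $e_k=\hat w_kg_k$. By (24), $|e_{\ge j}|\le C(N_{\ge j}+K)/N$. For the terms in braces, apply (20) when $N_k\ge1$ and use boundedness when $N_k<1$. Since the factors of $q$ are independent,

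$$
V_\psi\le\sum_k\hat w_k^2\Big\{\frac{g_k^2+|\nabla g(\hat\mu_k)|^2}{1+N_k}+\frac C{(1+N_k)^2}\Big\}+\frac{CK^3}{N^2}.
$$

By (24), $NV_\psi\le\operatorname{Var}_{\hat G}g+\int|\nabla g|^2d\hat G+o(1)$. On $\mathcal A$ we have $\hat G\to G_0$ weakly, because $\hat G\in\mathcal G_N$, the cube $\Omega$ is compact, and $f_G$ determines $G$. This proves the bound.

For strictness, let $Z$ be standard normal. Then

$$
\sigma^2=\operatorname{Var}_{G_0}g+\int\operatorname{Var}h(\mu+Z)\,G_0(d\mu),\qquad\nabla g(\mu)=\mathbb E[Z\,h(\mu+Z)].
$$

Bessel's inequality gives $\operatorname{Var}h(\mu+Z)\ge|\nabla g(\mu)|^2$, with equality only if $h$ is affine. ∎

## D The exact posterior

We use the quasi-invariance of the gamma process [20]. Let $\Xi$ be a gamma process with shape measure $a\bar G$, and let $b$ be bounded. Then the law of $e^{sb}\Xi$ has density

$$
\exp\{-as\bar G(b)-\Xi(e^{-sb}-1)\}
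$$

with respect to the law of $\Xi$. The normalized process is $\mathrm{DP}(a\bar G)$, and it is independent of the total mass, which is $\mathrm{Gamma}(a,1)$. Integrating out the total mass shows that the law of $G_s=e^{sb}G/G(e^{sb})$ has density $e^{-as\bar G(b)}G(e^{-sb})^{-a}$ with respect to the prior.

Let $\Phi(G)$ be bounded, with a bounded derivative $\dot\Phi(G)=\frac d{ds}\Phi(G_s)|_{s=0}$. Apply this change of measure to $\Phi$ times the likelihood, and differentiate at $s=0$. The result is

$$
\mathbb E_p\dot\Phi=\mathbb E_p[\Phi T],\qquad T:=-NS(G)+a\{G(b)-\bar G(b)\}. \tag{34}
$$

Work on $\mathcal A$ and put $Y=\sqrt N(\psi(G)-\mathbb P_Nh)$. For $G\in\mathcal G_N$, equations (13), (14), (17) and Lemma B.5 give

$$
|Y|\le L^C,\qquad T=\sqrt N\,(Y+L^{-\infty}),\qquad
\dot\psi=\int(h-\psi(G))\,t_Gf_G=\sigma^2+L^{-\infty}.
$$

Outside $\mathcal G_N$, these quantities are at most $N^C$ and the posterior mass is $N^{-\infty}$.

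**Mean, variance and normality.** Take $\Phi=\varphi(Y)$ in (34), with $\varphi\in C^1$. Then

$$
\big|\mathbb E_p[\sigma^2\varphi'(Y)-Y\varphi(Y)]\big|\le L^{-\infty}\big(|\varphi(0)|+\sup|\varphi'|\big). \tag{35}
$$

The choices $\varphi(y)=1$ and $\varphi(y)=y$ give $\mathbb E_pY=L^{-\infty}$ and $\mathbb E_pY^2=\sigma^2+L^{-\infty}$. These are the statements about $\mathbb E_p\psi$ and $\Sigma_\psi$ in Theorem 4.1.

Now suppose that $\sigma>0$. For continuous $\varphi_0$ with $|\varphi_0|\le1$, Stein's equation

$$
\sigma^2\varphi'(y)-y\varphi(y)=\varphi_0(y)-\mathbb E\varphi_0(\sigma Z)
$$

has a $C^1$ solution with $|\varphi|+|\varphi'|\le C$ [4]. By (35), the posterior law of $Y$ is within $L^{-\infty}$ of $\mathcal N(0,\sigma^2)$ in total variation. Combining this with (25) and $N\hat\Sigma_\psi\doteq\sigma^2$ completes the proof of Theorem 4.1. ∎

**Influence scores.** Differentiating Bayes' formula gives

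$$
I_n=\operatorname{Cov}_p\big(\psi(G),\nabla\lambda_G(x_n)\big).
$$

Apply (34) to each coordinate of $\Phi=\nabla\lambda_G(x_n)$, for which $\dot\Phi=\nabla t_G(x_n)$. On $\mathcal G_N$ we have $T=N(\psi-\mathbb E_p\psi)+\sqrt NL^{-\infty}$. With (14), this gives

$$
|NI_n-\nabla t_0(x_n)|\le\sqrt NL^{-\infty}\,\mathbb E_p\big[|\nabla\lambda_G(x_n)|\,1_{\mathcal G_N}\big]+N^{-1/2+o(1)}.
$$

Square this bound and average over $n$. Jensen's inequality and both parts of (16) yield

$$
\frac1N\sum_n|NI_n-\nabla h(x_n)|^2=L^{-\infty},
$$

which is the second statement of Theorem 4.3. The statement about relative error follows because $\|\nabla h\|_N\to\|\nabla h\|_0>0$ when $h$ is not constant. ∎
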